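# Solvability of Vector Variational-Hemivariational Inequalities for Nonquasiconvex Superpotentials with Separated Phases

Claude

*Autonomous unpublished manuscript*

We study variational-hemivariational inequalities for vector-valued Sobolev functions in which a coercive superpotential of $p$-growth acts on the gradient. The remaining terms are assumed to be potential and of lower order. We prove that coercivity yields exact solutions whenever the superpotential has separated phases, even if it is not quasiconvex and the energy has no minimizer. This condition holds for minima of finitely many smooth, uniformly transversal quasiconvex wells, for a positive definite quadratic form plus a locally Lipschitz function of one strain component, and for a Baire-generic $C^1$ integrand. A variant gives equilibria for a class of multiwell energies in finite elasticity.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $1<p<\infty$, and $V=W^{1,p}(\Omega;\mathbb R^m)$. Let $T$ be either the gradient, with values in $E=\mathbb R^{m\times N}$, or, when $m=N$, the symmetric gradient, with values in the space $E$ of symmetric matrices. Fix a closed convex set $K\subset V$ and a convex lower semicontinuous $\phi:V\to\mathbb R\cup\{+\infty\}$ with $K_\phi:=K\cap\operatorname{dom}\phi\ne\emptyset$. Given $F:V\rightrightarrows V^*$ and a locally Lipschitz $j:E\to\mathbb R$ with Clarke derivative $j^\circ$, our problem is:

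**(P)** find $u\in K_\phi$ and $u^*\in F(u)$ such that
$$\langle u^*,v-u\rangle+\phi(v)-\phi(u)+\int_\Omega j^\circ(Tu;Tv-Tu)\,dx\ge0,\qquad\forall v\in K.\tag{1}$$

Here $T:V\to L^p(\Omega;E)$ is not compact, and the nonconvex term is the leading one. The following models place the problem in context.

*Case 1.* With $\mathbb R^n$ in place of $V$, this is the problem of [1]. There, upper semicontinuity and a coercivity condition give a solution, without the quasimonotonicity used in [2].

*Case 2.* If $j\in C^1$, $\phi=0$, $F\equiv-f$ and $K=u_0+W_0^{1,p}$, then (P) is the Dirichlet problem for the system
$$-\operatorname{div}Dj(Tu)=f.\tag{2}$$
The direct method solves it when $j$ is quasiconvex and coercive [3].

*Case 3.* In geometrically linear elasticity, a crystal with distinct stress-free strains $e_1,\dots,e_n$ and positive definite elasticity tensor $\mathbb C$ has the superpotential
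$$j(y)=\min_i\{\tfrac12\mathbb C(y-e_i)\cdot(y-e_i)+c_i\}.\tag{3}$$
The energy need not have a minimizer, and it is usually replaced by its relaxation [4].

*Case 4.* If $q$ is a positive definite quadratic form, $a\in E\setminus\{0\}$, and
$$j(y)=q(y)+g(a\cdot y),\tag{4}$$
then (P) describes a body with a nonmonotone law for its dilatation or for the strain in one direction. The theory of [5] applies under a smallness condition that makes the whole operator strongly monotone.

Hemivariational inequalities were designed to describe equilibria of nonconvex, nonsmooth energies [6]. When the nonconvexity is in the gradient, relaxation produces generalized states, which need not solve (1). Exact solutions are known in special situations, including bars [7] and metastable states of incompatible wells [8]. Convex integration also gives exact solutions, provided the data admit a subsolution with values in a suitable open set [9, 10].

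We ask whether the principle of [1], that coercivity suffices without monotonicity, survives for systems with general data. There is no such theorem for an arbitrary noncompact $T$ (Remark 17). We obtain one for differential operators under the following condition on $j$.

Put $Y=(0,1)^N$ and $\mathcal D=C_c^\infty(Y;\mathbb R^m)$. For continuous $f:E\to\mathbb R$ and $0<\delta\le\infty$, set
$$Q_\delta f(y)=\inf\Big\{\int_Yf(y+T\zeta)\,dz:\ \zeta\in\mathcal D,\ \|T\zeta\|_\infty\le\delta\Big\},\qquad Q=Q_\infty .$$
The function $f$ is *quasiconvex* if $Qf=f$. Distances to the empty set are $+\infty$.

**Definition 1.** The function $j$ has *separated phases* if there are $\gamma\in(0,\infty]$, an at most countable family of open sets $O_k\subset E$, and a function $\omega:(0,\infty)\to(0,\infty)$ with the following properties, where $M=\{j\le Qj+\gamma\}$.

(i) For every $k$ and $\delta>0$ there is $r>0$ such that $Q_\delta j(y)\le j(y)-r$ whenever $y\in M$ and $\operatorname{dist}(y,\partial O_k)\le r$.

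(ii) Call two points of $M\setminus\bigcup_k\partial O_k$ equivalent if they belong to the same sets $O_k$, and call the classes *phases*. For every phase $P$ there is a quasiconvex $j_P$ such that $j\le j_P\le C_P(1+|\cdot|^p)$ on $E$, $j_P=j$ on $P$, and
$$j_P(y)\ge j(y)+\omega(r)\quad\text{if } y\in M,\ \operatorname{dist}(y,P)\ge r>0.$$

Thus the states of low energy are divided by unstable walls into pieces on which $j$ agrees with a quasiconvex function. A quasiconvex $j$ of $p$-growth qualifies with no walls. There may also be uncountably many phases.

Under the growth and lower-order assumptions of Section 2, we show that coercivity and separated phases imply solvability of (P). This covers every energy (3), the energies (4) with no smallness condition on the oscillation of $g'$, and system (2) for a generic $C^1$ integrand and all data. We know of no earlier result giving these conclusions. Whether Definition 1 can be dispensed with remains open.

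## 2. Preliminaries

We write $\|\cdot\|_p$ for the $L^p$ norm. Recall that $\|u\|_V\le C(\|u\|_p+\|Tu\|_p)$, which for the symmetric gradient is Korn's inequality. Until Theorem 15 we assume the following.

**(A1)** There are $c,C>0$ such that $j(y)\ge c|y|^p-C$ and $|z|\le C(1+|y|^{p-1})$ for all $y\in E$ and $z\in\partial j(y)$.

**(A2)** $F=\partial G$ is the Clarke gradient of a locally Lipschitz, sequentially weakly continuous $G:V\to\mathbb R$. For each $\delta>0$,
$$G(u)\ge-\delta\|u\|_V^p-C_\delta(1+\|u\|_p^p).$$

**(A3)** Let $u\in K_\phi$, and let $\psi_n\in C_c^\infty(\Omega;\mathbb R^m)$ tend uniformly to zero, with uniformly bounded gradients and supports in a fixed compact subset of $\Omega$. Then there are $v_n\in K$ with $\|v_n-u-\psi_n\|_V\to0$ and $\limsup\phi(v_n)\le\phi(u)$.

Assumption (A2) allows every load in $V^*$, as well as the usual nonconvex superpotentials of $p$-growth in $u$ or its trace. Assumption (A3) holds when $K$ and $\phi$ depend only on the trace, as for Dirichlet, Signorini and Tresca conditions. It also allows an obstacle $u^1\ge\theta$: add to the first component $\|\psi_n\|_\infty$ times a fixed cutoff function.

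Define
$$J(w)=\int_\Omega j(w)\,dx,\qquad \Phi=G+\phi,\qquad I(u)=J(Tu)+\Phi(u).$$
We call $I$ *coercive* if its sublevel sets in $K$ are bounded. It is then bounded below on $K$.

**Lemma 2** (Theorem 2.7.5 of [11]). *The functional $J$ is locally Lipschitz on $L^p(\Omega;E)$, and $J^\circ(w;h)\le\int_\Omega j^\circ(w;h)\,dx$.*

**Lemma 3** (Ekeland [12]). *Let $\mathcal E$ be real-valued, lower semicontinuous and bounded below on a complete metric space $(\mathcal B,D)$. For all $\varepsilon,\lambda>0$ there is $b\in\mathcal B$ with $\mathcal E(b)<\inf\mathcal E+\varepsilon$ and $\mathcal E(b)\le\mathcal E(b')+\lambda D(b,b')$ for all $b'\in\mathcal B$.*

Let $\Lambda\subset E$ consist of the matrices $a\otimes\nu$, symmetrized if $T$ is the symmetric gradient. This closed cone spans $E$.

**Lemma 4** (see [3, 13]). *(i) If $f$ is continuous and bounded below, then $Qf$ is continuous and quasiconvex. Moreover,*
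$$Q_\delta f(y)\le\tfrac12f(y+\xi)+\tfrac12f(y-\xi)\qquad(\xi\in\Lambda,\ |\xi|<\delta).\tag{5}$$

*(ii) If $u_n\rightharpoonup u$ in $V$, a subsequence of $Tu_n$ generates a Young measure $(\nu_x)$. Along it,*
$$\liminf_n\int_\Omega f(x,Tu_n)\,dx\ge\int_\Omega\int_E f(x,y)\,d\nu_x(y)\,dx$$
*for every Carathéodory function $f$ bounded below. For all $x$ outside one null set, the pair $(\nu,\bar y)=(\nu_x,Tu(x))$ satisfies*
$$f(\bar y)\le\int f\,d\nu<\infty\tag{6}$$
*for every quasiconvex $f$ that is bounded below and has at most $p$-growth.*

The next lemma is the usual upper bound of relaxation theory, adapted to (A3).

**Lemma 5.** *Let $f(x,y)$ be a Carathéodory function with $-C\le f\le C(1+|y|^p)$, and let $Q$ act in $y$. For every $u\in K_\phi$,*
$$\inf_{v\in K}\Big\{\int_\Omega f(x,Tv)\,dx+\Phi(v)\Big\}\le\int_\Omega Qf(x,Tu)\,dx+\Phi(u).$$

*Proof.* Let $\zeta_1=0,\zeta_2,\dots$ be $C^1$-dense in $\mathcal D$, and extend these functions periodically. The functions
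$$g_i(x)=\int_Yf(x,Tu(x)+T\zeta_i(z))\,dz$$
are integrable, and their infimum is $Qf(x,Tu(x))$. Given $\delta>0$, monotone convergence provides a measurable index $i(x)$, taking finitely many values, with
$$\int_\Omega g_{i(x)}(x)\,dx<\int_\Omega Qf(x,Tu)\,dx+\delta.$$
After a change on a set of small measure, we may assume that $i$ is constant on each of finitely many dyadic cubes compactly contained in $\Omega$, and equals $1$ elsewhere.

For large $n$, the functions $\psi_n(x)=2^{-n}\zeta_{i(x)}(2^nx)$ are admissible in (A3). Periodic averaging gives
$$\int_\Omega f(x,Tu+T\psi_n)\,dx\to\int_\Omega g_{i(x)}(x)\,dx.$$
Take $v_n$ from (A3). By Vitali's theorem, $\int_\Omega f(x,Tv_n)\,dx$ has the same limit. Since $v_n\rightharpoonup u$, we also have $\limsup\Phi(v_n)\le\Phi(u)$. Now let $\delta\to0$. ∎

Suppose that $j$ has separated phases, and fix $\varepsilon>0$. We construct a small penalty for crossing the walls.

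Set $r_0=1$. Successively choose $0<r_k\le r_{k-1}$ as in Definition 1(i), with $\delta=r_{k-1}/2$. Put
$$\eta_k(y)=\min\{1,\ 2\operatorname{dist}(y,E\setminus O_k)/r_k\},\qquad\eta=(\eta_k)_k.$$
Then
$$\operatorname{dist}(y,\partial O_k)>r_k,\quad |y'-y|\le r_k/2\quad\Longrightarrow\quad\eta_k(y')=\mathbf 1_{O_k}(y).\tag{7}$$
Choose weights $c_k>0$ whose tails satisfy
$$s_k:=\sum_{i\ge k}c_i<\min\{\gamma,\ r_k,\ \omega(r_k),\ \varepsilon r_k^2/4\}.\tag{8}$$
Let $B$ be the set of sequences $b=(b_k)$ in $[0,1]$, indexed by the walls, and define
$$d(b,b')=\sum_kc_k|b_k-b_k'|,\qquad j_b(y)=j(y)+d(\eta(y),b).$$

**Lemma 6.** *Let $b\in B$, and let a probability measure $\nu$ and a point $\bar y$ satisfy (6). Suppose that*
$$\eta(y)=b\ \text{ and }\ j(y)\le Qj_b(y)\ \text{ for $\nu$-a.e. }y,\qquad \int j\,d\nu\le Qj_b(\bar y).$$
*Then $\bar y\in M$, $\eta(\bar y)=b$, $j(\bar y)\le\int j\,d\nu$, and $\operatorname{dist}(\bar y,\partial O_k)>r_k$ for every $k$.*

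*Proof.* Consider any $y$ with $j(y)\le Qj_b(y)$. Since $j_b\le j+\gamma$, we have $y\in M$. We claim:

$(*)$ If $\operatorname{dist}(y,\partial O_i)>r_i$ and $\eta_i(y)=b_i$ for all $i<k$, then $\operatorname{dist}(y,\partial O_k)>r_k$.

Indeed, by (7), $j_b\le j+s_k$ on the closed ball of radius $\delta=r_{k-1}/2$ about $y$. If the conclusion failed, we would obtain the contradiction
$$Qj_b(y)\le Q_\delta j(y)+s_k\le j(y)-r_k+s_k<j(y).$$

By $(*)$ and induction, $\nu$-a.e. $y$ lies in $M$, avoids all walls, and satisfies $\mathbf 1_{O_k}(y)=b_k$ for every $k$. Hence $\nu$ is concentrated on a single phase $P$. From (6),
$$j(\bar y)\le j_P(\bar y)\le\int j\,d\nu\le Qj_b(\bar y)\le j_b(\bar y).\tag{9}$$
In particular, $\bar y\in M$, and $(*)$ applies to $\bar y$.

Assume inductively that $\operatorname{dist}(\bar y,\partial O_i)>r_i$ and $\eta_i(\bar y)=b_i$ for $i<k$. By $(*)$, $\operatorname{dist}(\bar y,\partial O_k)>r_k$. If $\eta_k(\bar y)\ne b_k$, then every segment from $\bar y$ to $P$ meets $\partial O_k$, so $\operatorname{dist}(\bar y,P)\ge r_k$. It follows that
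$$j_P(\bar y)\ge j(\bar y)+\omega(r_k)>j(\bar y)+s_k\ge j_b(\bar y),$$
contrary to (9). This closes the induction. ∎

**Theorem 7.** *Assume (A1)–(A3). Let $j$ have separated phases and let $I$ be coercive. For every $\varepsilon>0$ there is $u\in K_\phi$ such that $I(u)<\inf_KI+\varepsilon$, $Tu\in M$ a.e., and*
$$I(u)\le I(v)+\varepsilon\int_\Omega\min\{1,|Tv-Tu|^2\}\,dx,\qquad\forall v\in K.\tag{10}$$
*If there are finitely many sets $O_k$, there is also $r>0$, independent of $\varepsilon$, such that $I(u)\le I(v)$ for all $v\in K$ with $\|Tv-Tu\|_\infty\le r$.*

*Proof.* The space $\mathcal B$ of measurable maps $b:\Omega\to B$, identified when equal a.e., is complete for the metric $D(b,b')=\int_\Omega d(b,b')\,dx$. The function
$$\mathcal E(b)=\inf_{v\in K}\{I(v)+D(\eta(Tv),b)\}$$
is 1-Lipschitz, and $\inf\mathcal E=\inf_KI$. Choose $b$ by Lemma 3 with $\lambda=1/2$.

Let $u_n$ be a minimizing sequence for $\mathcal E(b)$, and put $b^n=\eta(Tu_n)$. Then
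$$I(u_n)+D(b^n,b)\to\mathcal E(b),\qquad I(u_n)\ge\mathcal E(b^n)\ge\mathcal E(b)-\tfrac12D(b^n,b).$$
Therefore
$$D(b^n,b)\to0,\qquad I(u_n)\to\mathcal E(b).\tag{11}$$

By coercivity we may assume that $u_n\rightharpoonup u\in K_\phi$ and that $Tu_n$ generates $(\nu_x)$. Lemma 4(ii) and (11) show that, for a.e. $x$, we have $\eta=b(x)$ $\nu_x$-a.e. The same lemma, weak lower semicontinuity of $\Phi$, and Lemma 5 give
$$\int_\Omega\int j\,d\nu_x\,dx+\Phi(u)\le\mathcal E(b)\le\int_\Omega Qj_{b(x)}(Tu(x))\,dx+\Phi(u).\tag{12}$$
On the other hand, (6) gives, for a.e. $x$,
$$Qj_{b(x)}(Tu(x))\le\int Qj_{b(x)}\,d\nu_x\le\int j_{b(x)}\,d\nu_x=\int j\,d\nu_x.$$
By (12), these inequalities are equalities a.e. In particular, $Qj_{b(x)}=j_{b(x)}=j$ holds $\nu_x$-a.e.

Lemma 6 thus applies at a.e. $x$, with $\bar y=Tu(x)$. It yields $Tu\in M$, $\eta(Tu)=b$ and, by (12), $I(u)\le\mathcal E(b)<\inf_KI+\varepsilon$. Hence
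$$I(u)\le I(v)+D(\eta(Tv),\eta(Tu)),\qquad\forall v\in K.\tag{13}$$

Lemma 6 also allows us to use (7) at $\bar y=Tu(x)$. If $k$ is the first index with $\eta_k(y)\ne\eta_k(\bar y)$, then $|y-\bar y|>r_k/2$. By (8),
$$d(\eta(y),\eta(\bar y))\le s_k\le\varepsilon\min\{1,|y-\bar y|^2\}.$$
This proves (10). For a finite family, the last term of (13) vanishes when $\|Tv-Tu\|_\infty\le\min_kr_k/2$. ∎

**Remark 8.** Applied directly to $I$, Ekeland's principle leaves a first-order error and gives only approximate solutions. The error in (10) has zero directional derivatives at $u$. The use of the principle on measurable labels comes from Ekeland's approximate maximum principle [12]. A related idea, that each relabeling must gain a fixed amount of energy, is used by Conley and Tamuz [14] for graph colorings.

## 3. Coercivity Conditions and Existence Theorems

For $u\in K_\phi$ and $v\in K$, put
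$$\Theta(u,v)=G^\circ(u;v-u)+\phi(v)-\phi(u)+J^\circ(Tu;Tv-Tu).$$

**Proposition 9.** *If $u\in K_\phi$ satisfies (10), then $\Theta(u,\cdot)\ge0$ on $K$. Every $u\in K_\phi$ with the latter property solves (P).*

*Proof.* Insert $u+t(v-u)$ in (10) and divide by $t\in(0,1)$. With $h=Tv-Tu$, we have
$$t^{-1}\min\{1,t^2|h|^2\}\le\min\{|h|,t|h|^2\}.$$
The error therefore tends to zero as $t\downarrow0$. Convexity of $\phi$ and the definition of the Clarke derivative give $\Theta(u,v)\ge0$.

If $\Theta(u,\cdot)\ge0$, then $u$ minimizes this convex function on $K$. The function $G^\circ(u;\cdot)$ is continuous and convex, with subdifferential $F(u)$ at zero. The convex sum rule provides $u^*\in F(u)$ such that
$$\langle u^*,v-u\rangle+\phi(v)-\phi(u)+J^\circ(Tu;Tv-Tu)\ge0,\qquad\forall v\in K.$$
Lemma 2 now gives (1). ∎

We use three coercivity conditions of [1], keeping their labels. In the last two, the $L^p$ norm replaces the Euclidean norm.

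**(C1)** For some $u_0\in K_\phi$, the set $\{u\in K_\phi:\Theta(u,u_0)>0\}$ is bounded.

**(C3)** There is $\rho>0$ such that each $u\in K_\phi$ with $\|u\|_p>\rho$ admits $v\in K_\phi$ with $\|v\|_p<\|u\|_p$ and $\Theta(u,v)\le0$.

**(C4)** Condition (C3) holds with the inequality $\Theta(u,v)\le0$ replaced by
$$G^\circ(u;v-u)+\phi(v)-\phi(u)+\int_\Omega j^\circ(Tu;Tv-Tu)\,dx<0.$$

**Theorem 10.** *Assume (A1)–(A3), and let $j$ have separated phases.*

*(i) If $I$ is coercive, it has a minimizing sequence consisting of solutions of (P). In particular, if $\inf_KI$ is not attained, then (P) has infinitely many solutions.*

*(ii) If (C1) or (C3) holds, then (P) has a solution.*

*(iii) If (C4) holds, the solution set is nonempty and bounded in $L^p$.*

*The solutions in (i) and (ii) can be chosen with $Tu\in M$ a.e.*

*Proof.* Part (i) follows from Theorem 7 and Proposition 9.

(ii) Take $u_0$ from (C1), or put $u_0=0$ under (C3). In either case there is $\rho>0$ such that each $u\in K_\phi$ with $\|u-u_0\|_p>\rho$ admits $v\in K_\phi$ with
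$$\|v-u_0\|_p<\|u-u_0\|_p,\qquad\Theta(u,v)\le0.\tag{14}$$
Let $H(u)=\big((\|u-u_0\|_p-\rho)^+\big)^{2p}$. The convex function $\phi+H$ satisfies (A3). By (A1), (A2) and the existence of a continuous affine minorant of $\phi$, the energy $I+H$ is coercive. Theorem 7 and Proposition 9 give $u\in K_\phi$ with $Tu\in M$ a.e. and
$$\Theta(u,v)+H(v)-H(u)\ge0,\qquad\forall v\in K.\tag{15}$$
If $\|u-u_0\|_p>\rho$, this contradicts (14). Hence $H(u)=0$ and $H(u+t(v-u))=O(t^{2p})$. Insert $u+t(v-u)$ in (15), use convexity of $\Theta(u,\cdot)$, divide by $t$, and let $t\downarrow0$. We get $\Theta(u,v)\ge0$, so $u$ solves (P).

(iii) By Lemma 2, (C4) implies (C3). Its strict inequality also excludes every solution with $\|u\|_p>\rho$. ∎

We now verify Definition 1 for three classes of superpotentials.

**Corollary 11.** *Let $p\ge2$ and $w(y)=(1+|y|)^{p-2}$. Let $j=\min\{j_1,\dots,j_n\}$ satisfy (A1), where each $j_i\in C^2(E)$ is quasiconvex and $|D^2j_i|\le Cw$. Assume that the wells are uniformly transversal: for some $\kappa>0$,*
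$$j_l(y)-j_i(y)+|Dj_l(y)-Dj_i(y)|\ge\kappa w(y)\quad\text{if }l\ne i,\ j(y)=j_i(y).\tag{16}$$
*Then $j$ has separated phases with finitely many sets $O_k$, and $j$ is $C^2$ near $M$. Thus Theorem 10 applies. In particular, (2) has a weak solution for all $u_0\in V$ and $f\in W^{-1,p'}$, and this solution can be chosen to be a $W^{1,\infty}$-local minimizer.*

*Proof.* Choose $\zeta\in\mathcal D$ with $\|T\zeta\|_\infty\le1$ such that the values of $T\zeta$ span $E$. Since $\int_YT\zeta=0$, there is $c_0\in(0,1]$ with
$$\int_Y(\sigma\cdot T\zeta)^-\,dz\ge c_0|\sigma|,\qquad\forall\sigma\in E.$$
For $|h|\le1$, the first-order Taylor remainders of the $j_i$ at $y$ are bounded by $C_1w(y)|h|^2$. Fix $t\in(0,1]$ with $C_1t\le c_0\kappa/4$, and take $\gamma=c_0\kappa t/4$.

Let $M_i=\{y\in M:j(y)=j_i(y)\}$. For $y\in M_i$ and $l\ne i$, write
$$\Delta=j_l(y)-j_i(y),\qquad\Sigma=|Dj_l(y)-Dj_i(y)|.$$
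Testing with $t\zeta$ and using $j\le\min\{j_i,j_l\}$, we obtain
$$j(y)-\gamma\le Qj(y)\le j(y)+\Delta-c_0t\Sigma+C_1t^2w(y).$$
By (16) and the choice of constants,
$$c_0t(\Delta+\Sigma)\le2\Delta+C_1t^2w(y)+\gamma\le2\Delta+\tfrac12c_0t(\Delta+\Sigma).$$
Using (16) again gives
$$\Delta\ge\theta\,(w(y)+\Sigma),\qquad\theta=c_0t\min\{1,\kappa\}/8.\tag{17}$$

Taylor's formula now provides a uniform $r>0$ such that $j_l>j_i$, for all $l\neq i$, on the $r$-neighborhood of $M_i$. So $j=j_i$ there, and the sets $M_i$ are at mutual distance at least $r$.

Let $O_i$ be the open $r/2$-neighborhood of $M_i$. Its boundary is at distance at least $r/2$ from $M$, so Definition 1(i) holds. The phases are the nonempty $M_i$. By (17), Definition 1(ii) holds with the majorants $j_i$ and $\omega\equiv\theta$.

For (2), the energy is coercive by the Poincaré and Korn inequalities. Theorem 7 and Proposition 9 give the last assertion, since $j^\circ(y;h)=Dj(y)\cdot h$ for $y\in M$. ∎

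**Corollary 12.** *Let $p=2$, and let $j$ have the form (4) and satisfy (A1). Then $j$ has separated phases, so Theorem 10 applies.*

*Proof.* We use the splitting familiar from Kohn's two-well relaxation [4]. Let
$$\mu=\min\{q(\xi):\xi\in\Lambda,\ a\cdot\xi=1\},$$
attained at $\xi_0$. The form $q_0(y)=q(y)-\mu(a\cdot y)^2$ is nonnegative on $\Lambda$, hence quasiconvex by Plancherel's theorem. Also $q_0(\xi_0)=0$, and
$$j(y)=q_0(y)+h(a\cdot y),\qquad h(s)=g(s)+\mu s^2.$$

Let $U$ be the set of $s$ such that $h(s+t)+h(s-t)<2h(s)$ for arbitrarily small $t>0$. By Schwarz's criterion on symmetric second differences, $h$ is convex on every open interval disjoint from $U$. Choose a countable dense subset $\{\tau_k\}$ of $U$, and put $O_k=\{a\cdot y<\tau_k\}$ and $\gamma=\infty$.

Given $k$ and $\delta$, choose $t$ as in the definition of $\tau_k\in U$, with $t|\xi_0|<\delta$. By (5), with $s=a\cdot y$,
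$$Q_\delta j(y)-j(y)\le\tfrac12h(s+t)+\tfrac12h(s-t)-h(s).$$
The right side is uniformly negative for $s$ near $\tau_k$. This proves Definition 1(i).

Each phase has the form $P=\{a\cdot y\in Z\}$, where $Z$ is a point or an interval whose interior misses $U$. Thus $h$ is convex on $\overline Z$. Let $\bar s$ be the point of $\overline Z$ nearest to $s$, and set
$$h_Z(s)=h(\bar s)+L(|s-\bar s|+|s-\bar s|^2).$$
For large $L$, depending on $Z$, this function is convex and $h_Z\ge h+\operatorname{dist}(\cdot,Z)$, by (A1). Definition 1(ii) holds with $j_P(y)=q_0(y)+h_Z(a\cdot y)$ and $\omega(r)=|a|r$. ∎

Let $X$ be the Banach space of functions $j\in C^1(E)$ with finite norm
$$|j(0)|+\sup_y\,(1+|y|)^{1-p}|Dj(y)|.$$
Those satisfying (A1) form an open subset $X_+$.

**Corollary 13.** *There is a dense $G_\delta$ subset of $X_+$ all of whose members have separated phases. For every such $j$, system (2) has a weak solution on every bounded Lipschitz domain, for all $u_0\in V$ and $f\in W^{-1,p'}$.*

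*Proof.* Let $O_k$ enumerate the open balls with rational radii and rational centers in fixed coordinates. Define
$$\mathcal U_{k,n}=\{j\in X_+:Q_{1/n}j<j\text{ on }\partial O_k\}.$$
The map $(j,y)\mapsto Q_\delta j(y)-j(y)$ is an infimum of continuous functions, so it is upper semicontinuous. Since $\partial O_k$ is compact, $\mathcal U_{k,n}$ is open. For the same reason, every $j\in\bigcap_{k,n}\mathcal U_{k,n}$ satisfies Definition 1(i) with $\gamma=\infty$.

To prove density, let $O_k$ have center $z$ and radius $R$. Approximate a given element of $X_+$ by a function $j_1$ that is $C^2$ near $\partial O_k$. Put
$$j_2(y)=j_1(y)-\tau\beta(y)\big||y-z|^2-R^2\big|^{3/2},$$
where $\tau>0$ is small and $\beta\in C_c^\infty(E)$ equals $1$ near $\partial O_k$. For $y\in\partial O_k$, choose $\zeta\in\mathcal D$ with $(y-z)\cdot T\zeta\not\equiv0$. Then, for some $c>0$ and all small $t>0$,
$$\int_Yj_2(y+tT\zeta)-j_2(y)\le Ct^2-c\tau t^{3/2}<0.$$
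Thus $j_2\in\mathcal U_{k,n}$. By Baire's theorem, the intersection is dense.

The balls separate points, so each phase is a singleton $\{y_0\}$. For $L$ large, depending on $y_0$, the convex function $j(y_0)+L(|y-y_0|+|y-y_0|^p)$ satisfies Definition 1(ii) with $\omega(r)=r$. Theorem 10(i) completes the proof. ∎

**Remark 14.** These corollaries compare with earlier results as follows.

(i) Condition (16) holds for every energy (3), because $Dj_l-Dj_i=\mathbb C(e_i-e_l)\ne0$. No incompatibility of the wells is needed, in contrast to [8]. No subsolution is needed, in contrast to [9, 10], and the relaxed energy need not be known.

(ii) For positive definite quadratic wells with different moduli, it suffices that no two graphs be tangent. Indeed, for a quadratic polynomial $f$, either $\inf|Df|>0$, or $f$ has a single critical value $c$ and $|f-c|\le C|Df|^2$.

(iii) Unlike the smallness condition of [5], Corollary 12 allows decreasing branches of any steepness and infinitely many downward jumps.

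Finally, we treat finite elasticity, where (A1) fails because the energy becomes infinite as the determinant tends to zero. Let $m=N\ge2$ and $p>N$. Let $W_1,\dots,W_n:\mathbb R^{N\times N}\to[0,\infty]$ be polyconvex, that is, convex lower semicontinuous functions of the minors. Assume that they are finite and $C^1$ on $\{\det A>0\}$ and infinite elsewhere. Put $W=\min_iW_i$. For $\det A>0$, we require the following.

**(E1)** $W(A)\ge c|A|^p-C$, and for every $i$ and $|B-\mathrm{Id}|\le1/2$,
$$W_i(AB)+|DW_i(BA)A^{\mathsf T}|\le C(1+W(A)).$$

**(E2)** There is $\gamma>0$, independent of $A$, with this property: if $W_i(A)\le W(A)+\gamma$ for two different indices $i$, then some rank-one matrix $\xi$ with $|\xi|<1/2$ satisfies
$$\tfrac12W(A+A\xi)+\tfrac12W(A-A\xi)\le W(A)-\gamma.$$

**Theorem 15.** *Assume (E1) and (E2). Let $\Gamma\subset\partial\Omega$ have positive surface measure, let $K=\{u\in V:u=u_0\text{ on }\Gamma\}$, and let $f\in V^*$. Suppose that $I(u)=\int_\Omega W(\nabla u)\,dx-\langle f,u\rangle$ is finite at $u_0$. For every $\varepsilon>0$ there is $u\in K$ such that $I(u)<\inf_KI+\varepsilon$, $W$ is $C^1$ near $\nabla u(x)$ for a.e. $x$, and the spatial equilibrium equation*
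$$\int_\Omega DW(\nabla u)\nabla u^{\mathsf T}\cdot(\nabla v)(u)\,dx=\langle f,v\circ u\rangle\tag{18}$$
*holds for all $v\in C_c^1(\mathbb R^N;\mathbb R^N)$ with $v\circ u_0=0$ on $\Gamma$.*

For a single polyconvex well, this is due to Ball [15].

*Proof.* The measurable maps $\chi:\Omega\to\{1,\dots,n\}$ form a complete metric space with distance $|\{\chi\ne\chi'\}|$. Put
$$I_\chi(u)=\int_\Omega W_{\chi(x)}(\nabla u)\,dx-\langle f,u\rangle,\qquad\mathcal E(\chi)=\inf_KI_\chi.$$
Then $\mathcal E$ is finite and $\inf\mathcal E=\inf_KI$. Minors are weakly continuous [3], so $\int_SW_i(\nabla u)\,dx$ is sequentially weakly lower semicontinuous for each measurable $S$. Hence every $\mathcal E(\chi)$ is attained.

The function $\mathcal E$ is lower semicontinuous. To see this, let $\chi_k\to\chi$ with bounded energies. Pass to a subsequence that realizes the lower limit, has summable distances to $\chi$, and has weakly convergent minimizers. Apply weak lower semicontinuity on $\{\chi_k=\chi\text{ for all }k\ge s\}$, use $W_i\ge0$ elsewhere, and let $s\to\infty$.

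Choose $\chi$ by Lemma 3 with $\lambda=\gamma/2$, and let $u$ minimize $I_\chi$.Let $S$ be a dyadic cube compactly contained in $\Omega$. Let $\zeta\in\mathcal D$ satisfy $\|\nabla\zeta\|_\infty\le1/2$, and extend it periodically. For large $k$, put $\Psi_k(x)=x+2^{-k}\zeta(2^kx)$ on $S$ and $\Psi_k(x)=x$ elsewhere. Set $v_k=u\circ\Psi_k\in K$. Relabel $S$ by indices attaining $W(\nabla v_k)$. The choice of $\chi$ gives
$$\int_SW_\chi(\nabla u)\le\int_SW(\nabla v_k)+\tfrac\gamma2|S|-\langle f,v_k-u\rangle.\tag{19}$$

The maps $\Psi_k$ are uniformly bi-Lipschitz and tend uniformly to the identity. Thus $v_k\rightharpoonup u$, and $g\circ\Psi_k\to g$ in $L^1$ for every $g\in L^1$. Apply this to $\nabla u$ and $W(\nabla u)$. By (E1) and Vitali's theorem,
$$W(\nabla v_k)-W(\nabla u\,\nabla\Psi_k)\to0\quad\text{in }L^1.$$
Pass to the limit in (19) by periodic averaging. Lebesgue differentiation and a countable dense set of $\zeta$ show that, for a.e. $x$ and with $A=\nabla u(x)$,
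$$W_{\chi(x)}(A)\le\int_YW(A+A\nabla\zeta)\,dz+\gamma/2\tag{20}$$
for all admissible $\zeta$.

Taking $\zeta=0$ gives $W_{\chi(x)}(A)\le W(A)+\gamma/2$. If another index $l$ had $W_l(A)\le W(A)+\gamma$, then (E2), (5) and (20) would give $W(A)\le W(A)-\gamma/2$. So all other wells exceed $W(A)+\gamma$, and $W=W_{\chi(x)}$ near $A$.

It follows that $I(u)=\mathcal E(\chi)<\inf_KI+\varepsilon$. By (E1), we may differentiate $I_\chi(u+t\,v\circ u)$ at its minimum $t=0$. This gives (18). ∎

**Example 16.** Let $U_1,\dots,U_n$ be any distinct symmetric positive definite matrices of determinant one. For $\det A>0$, set
$$W_i(A)=\lambda(A)|AU_i^{-1}|^p+\frac{pN^{p/2-1}}{\det A},\qquad\lambda(A)=1+(\det A)^{-p/N}.$$
These wells are frame indifferent and satisfy (E1). They are polyconvex because $s^pd^{-p/N}$ is convex in $(s,d)$ and increasing in $s$. The minimum set of $W$ is $\bigcup_iSO(N)U_i$.

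To verify (E2), fix $i\ne l$. The matrix $S=U_i^{-2}-U_l^{-2}$ is indefinite, since the two determinants agree. Choose eigenvectors $e_\pm$ with $e_\pm\cdot Se_\pm=\pm1$. The two vectors $\nu=e_+\pm e_-$ give linearly independent vectors $a=S\nu$, with $a\cdot\nu=0$. By Hadamard's inequality, one choice satisfies $|Aa|^2\ge c|A|^{2-N}\det A$. For that choice,
$$R:=\lambda(A)|A|^{p-2}|Aa|^2\ge c|A|^{p-N}(\det A)^{1-p/N}\ge c.$$

Take $\xi=t\,a\otimes\nu$ with $t>0$ small, so that $\det(\mathrm{Id}\pm\xi)=1$. Write $n_i(A)=|AU_i^{-1}|^2$, and put
$$\alpha_i=n_i(A-A\xi)-n_i(A),\qquad\alpha_l=n_l(A+A\xi)-n_l(A).$$
Direct expansion gives
$$\alpha_i+\alpha_l\le(-2t+Ct^2)|Aa|^2,\qquad|\alpha_i|+|\alpha_l|\le Ct|A||Aa|.$$
All the values of $n_i,n_l$ involved are comparable to $|A|^2$. Taylor expansion of $s^{p/2}$ therefore yields
$$W_i(A-A\xi)+W_l(A+A\xi)\le W_i(A)+W_l(A)+C|W_i(A)-W_l(A)|-(ct-Ct^2)R.$$
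The term $C|W_i-W_l|$ accounts for the difference between the two first-order coefficients. All constants are independent of $A$. Choosing first $t$ and then $\gamma$ small proves (E2).

Thus Theorem 15 applies to these energies for every load and all boundary data of finite energy.

**Remark 17.** Theorem 10 has no counterpart for arbitrary bounded $T$ and convex $\phi$, even with two quadratic wells. Let $\Omega=(0,1)$ and $V=K=L^2(0,1)$. Let $T$ send an orthonormal basis to independent standard Gaussian variables on $\Omega$. Take $F=0$ and
$$j(y)=\tfrac12y^2-\sqrt{\pi/2}\,|y|,\qquad\phi(u)=\int_0^1\big(\tfrac92su^2-2su\big)\,ds.$$
Then $J(Tu)=\frac12\|u\|^2-\|u\|$, so the energy is coercive.

The point $u=0$ does not solve (1), since $\|2s\|=2/\sqrt3>1$. A nonzero solution would satisfy
$$(1+9s-\lambda)u(s)=2s,\qquad\lambda\|u\|=1.$$
For $0<\lambda\le1$, the first equation gives $\lambda\|u\|\le2/9$. For $1<\lambda\le10$, it has no solution in $L^2$. For $\lambda>10$, it gives $\lambda\|u\|>2/\sqrt3$. Hence (1) has no solution.
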